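# AN EXACT CONDITION FOR STRONG CONSISTENCY OF JACKKNIFE VARIANCE ESTIMATORS FOR SAMPLE QUANTILES

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* delete-$d$ jackknife; sample quantile; strong consistency; spacings; Erdős–Rényi law.

## ABSTRACT

Consider the delete-$d$ jackknife estimator of the asymptotic variance of the sample $p$-quantile, for a distribution with a positive continuous density near its $p$-quantile. Suppose either that $\liminf(n-d)/n>0$, or that $n-d\to\infty$ and some absolute moment of positive order is finite. We prove that the estimator is strongly consistent if and only if $\sum_n\exp(-\varepsilon\sqrt{d_n})<\infty$ for every $\varepsilon>0$. For nondecreasing $d$ this means $d/(\log n)^2\to\infty$. When $d/(\log n)^2$ has a finite limit, we determine the almost sure set of limit points of the estimator. The moment assumption is also relaxed to a tail condition whose constant cannot be improved.

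## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be independent with distribution function $F$ and quantile function $Q(u)=\inf\{x:F(x)\ge u\}$. Fix $0<p<1$, and put $q=1-p$ and $\theta=Q(p)$. Our standing assumption is that

$$F'\text{ exists and is continuous near }\theta,\quad\text{and}\quad F'(\theta)>0.\tag{1.1}$$

The sample $p$-quantile $\hat\theta$ of $X_1,\dots,X_n$ then satisfies $n^{1/2}(\hat\theta-\theta)\to N(0,\sigma^2)$ in distribution, where $\sigma^2=pq/F'(\theta)^2$.

The delete-1 jackknife does not estimate $\sigma^2$ consistently (Efron, 1982; Martin, 1990). The remedy is to delete $d=d_n$ observations at a time. Shao (1988) proved that the resulting estimator is weakly consistent under (1.1) alone when $d$ is a fixed fraction of $n$. Under further regularity conditions, Shao and Wu (1989) obtained weak consistency when $n^{1/2}/d\to0$ and $n-d\to\infty$. Shi (1991) gave sufficient conditions for almost sure convergence. For bootstrap variance estimators, consistency under tail assumptions was studied by Ghosh, Parr, Singh and Babu (1984), Babu (1986), and Banerjee and Chakrabarty (2025).

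Here we find exactly how many observations must be deleted for almost sure convergence. The condition is

$$\sum_n\exp\big(-\varepsilon\sqrt{d_n}\big)<\infty\quad\text{for every }\varepsilon>0.\tag{1.2}$$

Under (1.1) it is always necessary. It is sufficient when enough observations are retained, for instance when $\liminf(n-d)/n>0$ (Theorem 1). No monotonicity of $d_n$ is required. Thus Shao's theorem holds almost surely, with no new assumption on $F$, throughout the range $(\log n)^2\ll d\le\lambda n$, $\lambda<1$, and the order $(\log n)^2$ is exact. When $d/(\log n)^2$ has a finite limit, the limit points of the estimator fill a nondegenerate interval, which we identify (Theorem 2).

The following heuristic explains the threshold. For small $d$ the estimator is governed by about $\sqrt d$ spacings, so an error of fixed size has probability $\exp(-\text{const}\cdot\sqrt d)$. As $n$ increases, $\hat\theta$ wanders and visits polynomially many disjoint groups of spacings.

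The closest probabilistic precedents are Deheuvels (1997), who showed that local increments of the quantile process can have different almost sure rates from those of the empirical process, and the functional laws for increments of Deheuvels and Mason (1992). Theorem 2 is a law of the type introduced by Erdős and Rényi (1970). We do not use these results in the proofs. We do use the exponential representation of spacings (Pyke, 1965), which is the classical tool for the delete-1 case.

Section 2 states the results and derives Theorem 1 from three auxiliary theorems. The remaining proofs are in Section 3.

## 2. THE MAIN RESULTS

Let $d=d_n$ be any integers with $1\le d\le n-1$, and put $r=n-d$ and $k=\lceil pr\rceil$. For a subset $s\subset\{1,\dots,n\}$ of size $r$, the sample $p$-quantile $\hat\theta_s$ is the $k$th smallest of the $X_i$, $i\in s$. Let $s^*$ be a uniformly chosen subset of size $r$, and let $P_*$, $E_*$, $\mathrm{Var}_*$ refer to this choice with the data held fixed. The delete-$d$ jackknife estimator is

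$$\hat\sigma_n^2=\hat\sigma^2_{J(d)}=\frac{nr}{d}\,\mathrm{Var}_*(\hat\theta_{s^*}).\tag{2.1}$$

When $r/n$ is small, the tails of $F$ matter. We measure them by the nonincreasing function

$$\Lambda(t)=\sup_{t\le u\le1/2}\frac{\max\{p^{-1}\log^+|Q(pu)|,\ q^{-1}\log^+|Q(1-qu)|\}}{\log(1/u)},$$

with $\Lambda(t)=0$ for $t>1/2$. Put $\psi(x)=x-1-\log x$. For $y>0$, let $x_n(y)$ be the root in $(0,1)$ of $y\psi(x)=3\log n$. It increases with $y$. Define

$$\kappa^-=\limsup_n\frac2r\,\Lambda\Big(\frac rn\Big),\qquad \kappa^+=\limsup_n\frac2r\,\Lambda\Big(x_n(pqr)\frac rn\Big).$$

Our condition on the number of retained observations is

$$r\to\infty\quad\text{and}\quad\kappa^+<1.\tag{2.2}$$

It holds, with $\kappa^+=0$, in each of the following cases.

(a) $\liminf r/n>0$, with no restriction on the tails of $F$. Here the argument of $\Lambda$ stays away from zero.

(b) $r\to\infty$ and $E|X_1|^\alpha<\infty$ for some $\alpha>0$. Such a moment is finite exactly when $|Q|$ has at most polynomial growth at $0$ and $1$, that is, when $\Lambda$ is bounded.

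**Theorem 1:** *Assume (1.1).*

*(i) If (1.2) and (2.2) hold, then $\hat\sigma_n^2\to\sigma^2$ a.s.*

*(ii) If (1.2) fails, then there is a constant $\delta>0$ such that $\limsup\hat\sigma_n^2\ge(1+\delta)\sigma^2$ a.s.*

*Hence under (2.2), and in particular in cases (a) and (b), condition (1.2) is necessary and sufficient for strong consistency.*

Condition (1.2) follows from $d_n/(\log n)^2\to\infty$. For nondecreasing $d_n$ the two are equivalent, because the terms of a convergent series with nonincreasing positive terms are $o(1/n)$.

**Corollary:**

*(i) A sequence $d_n$ gives strong consistency for every $F$ satisfying (1.1) if and only if (1.2) holds and $\liminf r/n>0$.*

*(ii) Let $F$ satisfy (1.1). Strong consistency holds for every sequence satisfying (1.2) and $r\to\infty$ if and only if $E|X_1|^\alpha<\infty$ for some $\alpha>0$.*

*(iii) Assume (1.1). If $D_n/(\log n)^2\to\infty$ and $D_n\le\lambda n$ with $\lambda<1$, then $\max_{D_n\le d\le\lambda n}|\hat\sigma^2_{J(d)}-\sigma^2|\to0$ a.s. Thus $d$ may be chosen from the data within this range.*

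We next describe what happens at and below the threshold. Let $\mathcal S$ be the class of positive step functions on $\mathbb R$ that have finitely many jumps, all at rational points, and equal $1$ outside a bounded interval. With $Z$ standard normal, put

$$I(g)=\int_{\mathbb R}\psi(g(x))\,dx,\qquad v(g)=\mathrm{Var}\Big(\int_0^Zg(x)\,dx\Big).$$

For $0<A\le\infty$, let $v_-(A)$ and $v_+(A)$ be the infimum and supremum of $\{v(g):g\in\mathcal S,\ I(g)<A\}$.

**Theorem 2:** *Assume (1.1) and $d_n/(\log n)^2\to\rho\in[0,\infty)$. Put $A=(4pq\rho)^{-1/2}$. Almost surely, the set of limit points of $\hat\sigma_n^2/\sigma^2$ in $[0,\infty]$ is*

$$[v_-(A),\ v_+(A)].$$

*If $\rho>0$, then $0<v_-(A)<1<v_+(A)<\infty$. If $\rho=0$, the interval is $[0,\infty]$.*

The proofs rest on a distribution-free version of (2.1). We may take $X_i=Q(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. Write $X_{n,j}$ and $U_{n,j}$ for the order statistics of the first $n$ observations, with $U_{n,0}=0$ and $U_{n,n+1}=1$.

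Then $\hat\theta_{s^*}=X_{n,R}$, where $R$ is the $k$th smallest element of a uniformly chosen $r$-subset of the ranks. Its distribution is

$$w_j=P_*(R=j)=\binom{j-1}{k-1}\binom{n-j}{r-k}\Big/\binom nr,\qquad k\le j\le k+d.\tag{2.3}$$

Put $k'=r+1-k$. Then $pr\le k\le pr+1$ and $qr\le k'\le qr+1$. Reversing the ranks interchanges $(p,k)$ and $(q,k')$. The variable $R-k$ is beta-binomial with parameters $d,k,k'$, so

$$h^2:=\mathrm{Var}_*R=\frac{d(n+1)kk'}{(r+1)^2(r+2)},\qquad h^2\sim pq\,\frac{nd}r\quad\text{if }r\to\infty.\tag{2.4}$$

Let $\Gamma_n$ be gamma variables with shape $n+1$ and scale $1$, independent of the $U_i$. For each $n$, the variables

$$\xi_{n,j}=\Gamma_n(U_{n,j+1}-U_{n,j}),\qquad0\le j\le n,$$

are independent standard exponentials. Define

$$Y_n=\Gamma_n\,(\mathrm{Var}_*U_{n,R})^{1/2}/h.$$

The first auxiliary result compares $\hat\sigma_n$ with $Y_n$, and shows what goes wrong when the tails are too heavy.

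**Theorem 3:** *Assume (1.1).*

*(i) There are events $\Omega_n$, not depending on $d$, with $\sum P(\Omega_n^c)<\infty$ and the following property. If (2.2) holds along an infinite set $\mathcal N$ of sample sizes, then for every $\varepsilon>0$ and all large $n\in\mathcal N$,*

$$|\hat\sigma_n/\sigma-Y_n|\le\varepsilon(1+Y_n)\quad\text{on }\Omega_n.$$

*In particular, $\hat\sigma_n/\sigma$ and $Y_n$ a.s. have the same limit points in $[0,\infty]$ along $\mathcal N$.*

*(ii) If $r\to\infty$ and $\kappa^->1$, then $\hat\sigma_n^2$ is not bounded in probability.*

The second bounds the deviations of $Y_n$ from above and below.

**Theorem 4:**

*(i) For all $n$, $d$ and $0<\varepsilon\le1$,*

$$P(|Y_n-1|\ge\varepsilon)\le2\exp(-\varepsilon^2h/6).$$

*(ii) If $d^2/n\to0$ along $\mathcal N$, there is a constant $C_0$ such that, for all large $n\in\mathcal N$ and all $0<\delta<1$,*

$$P(Y_n\ge1+\delta)\ge\tfrac12\delta^2\exp(-C_0\delta\sqrt d).$$

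The third serves as a converse Borel–Cantelli lemma for the dependent sequence $Y_n$.

**Theorem 5:** *For $\nu=1,2,\dots$, let $T_\nu$ be a set of $M_\nu$ sample sizes, and let $\ell_\nu\ge\max_{n\in T_\nu}d_n$ be an integer. Suppose that $M_\nu\to\infty$, $\ell_\nu/\log M_\nu\to\infty$ and*

$$\eta_\nu:=\ell_\nu\max_{n\in T_\nu}\sum_{m\in T_\nu,\,m\ne n}\{\min(m,n,|m-n|)\}^{-1/2}\to0.$$

*Let $0\le a\le b\le\infty$. If $M_\nu\min_{n\in T_\nu}P(a\le Y_n\le b)\to\infty$, then a.s. the sequence $Y_n$, $n\in\bigcup_\nu T_\nu$, has a limit point in $[a,b]$.*

From now on, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

**Proof of Theorem 1:** (i) By (2.4), $h\ge c\sqrt d$. Theorem 4(i), condition (1.2) and the Borel–Cantelli lemma give $Y_n\to1$ a.s. Now apply Theorem 3(i).

(ii) Let the series in (1.2) diverge for some $\varepsilon>0$. Then

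$$\#\{n:d_n\le D\}>\exp(\varepsilon\sqrt D/2)$$

for infinitely many integers $D$. Otherwise the series would be at most a constant plus $\sum_D\exp(-\varepsilon\sqrt D/2)$, which is finite.

Let $D_\nu\uparrow\infty$ be such integers. Put $\ell_\nu=D_\nu$ and $M_\nu=\lfloor\exp(\varepsilon\sqrt{D_\nu}/8)\rfloor$. The set $\{n:d_n\le D_\nu\}$ has at least $M_\nu^4$ elements. List them in increasing order, and let $T_\nu$ consist of those in positions $M_\nu^3,2M_\nu^3,\dots,M_\nu^4$.

Distinct $m,n\in T_\nu$ satisfy $\min(m,n,|m-n|)\ge M_\nu^3$. Hence $\eta_\nu\le D_\nu M_\nu^{-1/2}\to0$. Also $\ell_\nu/\log M_\nu\to\infty$, and $d_n^2/n\to0$ along $\mathcal N=\bigcup T_\nu$.

Choose $\delta\in(0,1)$ with $C_0\delta<\varepsilon/16$. By Theorem 4(ii),

$$M_\nu\min_{n\in T_\nu}P(Y_n\ge1+\delta)\to\infty.$$

Theorem 5 gives $\limsup_{n\in\mathcal N}Y_n\ge1+\delta$ a.s. Along $\mathcal N$ we have $r/n\to1$, so (2.2) holds there whatever the tails of $F$. Theorem 3(i) finishes the proof. □

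**Proof of the Corollary:** Theorem 1 gives sufficiency in (i) and (ii), and the necessity of (1.2).

To complete (i), suppose that $r/n\to0$ along a subsequence. Thin it so that $u_n=(r/n)^{1/2}$ is strictly decreasing and less than $p/2$. Choose a continuous, strictly increasing $Q$ with $Q(u)=u-p$ for $u\ge p/2$, and with $Q(u_n)\le-n/(w_kw_{k+d})$ along the subsequence. Then (1.1) holds.

Both $EU_{n,k}$ and $E(1-U_{n,k+d})$ are at most $r/n$. So, with probability tending to one, $U_{n,k}\le u_n$ and $U_{n,k+d}\ge p$. On that event,

$$\hat\sigma_n^2\ge w_kw_{k+d}(X_{n,k+d}-X_{n,k})^2\ge n^2.$$

To complete (ii), suppose that $\Lambda$ is unbounded, and take $r=\lfloor\min\{n^{1/2},\Lambda(n^{-1/2})\}\rfloor$ for large $n$. Then $r\to\infty$, (1.2) holds and $\kappa^-\ge2$. Theorem 3(ii) applies.

For (iii), Theorem 3(i) holds for every sequence $d_n\in[D_n,\lambda n]$, with the same events $\Omega_n$. It therefore holds uniformly in this range, since otherwise we could select an offending $d_n$ for infinitely many $n$. By Theorem 4(i), the probability that $|Y_n-1|\ge\varepsilon$ for some $d$ in the range is at most $2n\exp(-c\varepsilon^2\sqrt{D_n})$. This is summable. □

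**Remark 1.** Under (1.1) and (2.2), Theorems 3(i) and 4(i) give convergence in probability as soon as $d\to\infty$. So if $d\to\infty$ and $d=O((\log n)^2)$, the estimator is weakly but not strongly consistent.

**Remark 2.** The constant $1$ in (2.2) cannot be increased. Let $p=1/2$, and let $F$ be symmetric, satisfy (1.1), and have $P(|X_1|>x)=1/\log x$ for large $x$. Then $\Lambda(t)=2/\{t\log(1/t)\}$ for small $t$. If $r\sim a(n/\log n)^{1/2}$, then $\kappa^+=\kappa^-=8/a^2$. The estimator is strongly consistent for $a>2\sqrt2$ and unbounded in probability for $a<2\sqrt2$. For an individual $F$ and a sequence satisfying (1.2), we do not settle the case $\kappa^-\le1\le\kappa^+$, or the case in which $r$ does not tend to infinity.

## 3. SOME TECHNICAL PROOFS

Put $W_j=P_*(R\le j)$ and $\mu=E_*R$. Let $R'$ be an independent copy of $R$.

The event $R\le j$ says that at least $k$ of the $r$ selected ranks are at most $j$. Hoeffding's (1963) inequality for sampling without replacement therefore gives, for fixed $t>0$ and large $n$,

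$$P_*(|R/n-p|>t)\le2e^{-t^2r}.\tag{3.1}$$

If exactly $k$ of the first $j$ ranks are selected, then $j$ is among them with probability $k/j$. Hence

$$w_j\le\frac kj\binom rk\Big(\frac jn\Big)^k\le\frac kn\,2^r\Big(\frac jn\Big)^{k-1}.\tag{3.2}$$

**Proof of Theorem 3:** (i) Let $\Omega_n$ be the event that

$$|\Gamma_n/n-1|\le n^{-1/2}\log n,\qquad\max_{1\le j\le n}|U_{n,j}-j/n|\le n^{-1/2}\log n,\tag{3.3}$$

and

$$\min(U_{n,j},\,1-U_{n,n+1-j})\ge x_n(j)\,j/n\quad\text{for }1\le j\le n.\tag{3.4}$$

Standard gamma and binomial tail bounds show that (3.3) fails with probability at most $C\exp(-c\log^2n)$. For $0<x<1$, Chernoff's bound for the binomial gives $P(U_{n,j}<xj/n)\le e^{-j\psi(x)}$. So (3.4) fails with probability at most $2n^{-2}$. Thus $\sum P(\Omega_n^c)<\infty$. We now work on $\Omega_n$ with $n\in\mathcal N$ large.

By (1.1), there is $0<\tau<\min(p,q)$ such that $|F'(\theta)Q'(u)-1|\le\varepsilon/2$ for $|u-p|\le\tau$. Let $\tilde Q$ be the continuous function that equals $Q$ on this interval and has slope $1/F'(\theta)$ elsewhere. Since

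$$\mathrm{Var}_*\tilde Q(U_{n,R})=\tfrac12E_*\{\tilde Q(U_{n,R})-\tilde Q(U_{n,R'})\}^2,$$

the standard deviation of $\tilde Q(U_{n,R})$ lies within factors $1\pm\varepsilon/2$ of $hY_n/\{\Gamma_nF'(\theta)\}$. By (2.4) and (3.3),

$$(nr/d)^{1/2}\,h/\{\Gamma_nF'(\theta)\}\to\sigma.$$

The function $\tilde Q$ is bounded on $[0,1]$. By the triangle inequality for standard deviations, it remains to show that

$$\Delta_n:=\frac{nr}d\,E_*\big[(1+X_{n,R}^2)\,1\{|U_{n,R}-p|>\tau\}\big]\to0$$

uniformly on $\Omega_n$.

The indicator vanishes unless $|R/n-p|>\tau/2$. Also $|R-pn|\le d+1$. So $\Delta_n=0$ if $d\le\tau n/4$. In the other case $nr/d\le4r/\tau$, and it suffices to bound the expectation by $Ce^{-cr}$.

Fix $\kappa\in(\kappa^+,1)$. Choose $0<\delta<\min(p,q)/2$ so small that

$$2e^4\delta^{(1-\kappa)\min(p,q)}\le1/2.$$

For $\delta n<j<n+1-\delta n$, (3.3) gives $|X_{n,j}|\le C$. By (3.1), these ranks contribute at most $Ce^{-cr}$.

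Next let $k\le j\le\delta n$, and put $u=x_n(j)j/(pn)$. Then $x_n(pqr)r/n\le u\le1/2$. The definition of $\kappa^+$ gives

$$2\log^+|Q(pu)|\le\kappa pr\log(1/u)\le\kappa k\log(1/u).$$

By (3.3) and (3.4), $Q(pu)\le X_{n,j}\le\theta$. Moreover,

$$\log\frac1{x_n(j)}\le1+\frac{3\log n}j\le4+\frac{3\log(n/j)}k.$$

Consequently

$$1+X_{n,j}^2\le Cu^{-\kappa k}\le Ce^{4k}(n/j)^{\kappa k+3}.$$

Combining this with (3.2), we obtain

$$\sum_{k\le j\le\delta n}w_j(1+X_{n,j}^2)\le Ck\,2^re^{4k}\delta^{(1-\kappa)k-4}\le Cr2^{-r}.$$

The same argument with $(q,k')$ in place of $(p,k)$ handles the ranks $j\ge n+1-\delta n$. This proves (i).

(ii) Suppose that the left tail is responsible for $\kappa^->1$; the other case follows by reversing the ranks. Then there is $\kappa>1$ such that, along a subsequence, some $u=u_n\in[r/n,1/2]$ satisfies

$$Q(pu)^2\ge u^{-\kappa pr}.$$

The right side tends to infinity. Hence $u\to0$, $r/n\to0$ and $Q(pu)\to-\infty$.

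Put $j=\lfloor npu\rfloor+1$, so that $j\ge k$. Since $npu\ge pr\to\infty$, the central limit theorem for the binomial gives $P(U_{n,j}\le pu)\to1/2$. Also, for large $n$,

$$W_j\ge\frac{\binom jk\binom{n-j}{r-k}}{\binom nr}\ge\Big(\frac jr\Big)^k\Big(\frac n{2r}\Big)^{r-k}\Big(\frac r{en}\Big)^r\ge u^k\Big(\frac p{2e}\Big)^r.$$

By (3.1), $P_*(R\ge pn/2)\to1$. On $\Omega_n$, the inequality $R\ge pn/2$ implies $X_{n,R}\ge Q(p/4)$. Thus on $\Omega_n\cap\{U_{n,j}\le pu\}$,

$$\hat\sigma_n^2\ge W_j\,P_*(R\ge pn/2)\,\{Q(p/4)-Q(pu)\}^2\ge c\Big(\frac p{2e}\Big)^ru^{1-(\kappa-1)pr}.$$

The last expression tends to infinity, and the probability of the event tends to $1/2$. □

To study $Y_n$, we write it as a norm in $L^2(0,1)$. For $0\le w\le1$, let $e(w)$ be the function $t\mapsto1\{t>w\}-(1-w)$. Then

$$\langle e(w),e(w')\rangle=\min(w,w')-ww'\ge0,\qquad\|e(w)-e(w')\|^2\le|w-w'|.\tag{3.5}$$

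Put $e_j=e(W_j)$. The covariance of $1\{R>i\}$ and $1\{R>j\}$ is $\langle e_i,e_j\rangle$. Since $\Gamma_nU_{n,R}=\sum_{j=0}^n\xi_{n,j}1\{R>j\}$, it follows that

$$Y_n=\frac1h\Big\|\sum_j\xi_{n,j}e_j\Big\|,\qquad\Big\|\sum_je_j\Big\|=h,\qquad\sum_j\|e_j\|^2=\tfrac12E_*|R-R'|\le h.\tag{3.6}$$

Only the indices $k\le j<k+d$ contribute. By (3.5), $Y_n$ is nondecreasing in each $\xi_{n,j}$.

**Lemma 1:** *Let $\xi_j$ be finitely many independent standard exponentials. Let $\phi_j$ be vectors in a separable Hilbert space with $\max\|\phi_j\|\le\alpha$ and $\sum\|\phi_j\|^2\le\beta$. Then for $x>0$,*

$$P\Big(\Big\|\sum_j(\xi_j-1)\phi_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{4\beta+2\alpha x}\Big).$$

**Proof:** We use the Bernstein inequality of Pinelis and Sakhanenko (1986). It states that if independent centered random vectors $\zeta_j$ in a separable Hilbert space satisfy $\sum E\|\zeta_j\|^m\le m!B^2L^{m-2}/2$ for all integers $m\ge2$, then

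$$P\Big(\Big\|\sum\zeta_j\Big\|\ge x\Big)\le2\exp\{-x^2/(2B^2+2Lx)\}.$$

Since $E|\xi_j-1|^m\le m!$, we may take $B^2=2\beta$ and $L=\alpha$. □

**Proof of Theorem 4:** Part (i) follows from (3.6) and Lemma 1 with $\alpha=1$, $\beta=h$ and $x=\varepsilon h$.

For (ii), write $x^{(i)}=x(x+1)\cdots(x+i-1)$. When $d^2/n\to0$, (2.3) gives

$$w_{k+i}=\binom di\frac{k^{(i)}(k')^{(d-i)}}{(r+1)^{(d)}}=\binom dip^iq^{d-i}\{1+O(d^2/n)\}\tag{3.7}$$

uniformly in $0\le i\le d$. Hence $h^2\sim pqd$ and $E_*|R-R'|\ge c\sqrt d$.

Let $a_j=h^{-2}\langle e_j,\sum_ie_i\rangle=h^{-2}\mathrm{Cov}_*(1\{R>j\},R)$. These numbers are nonnegative and sum to $1$. By the Cauchy–Schwarz inequality,

$$Y_n\ge L_n:=\sum_ja_j\xi_{n,j}.$$

For $j_0=\lfloor\mu\rfloor$,

$$a_{j_0}=\frac{E_*|R-\mu|}{2h^2}\ge\frac{E_*|R-R'|}{4h^2}\ge\frac c{\sqrt d}.$$

The event $\xi_{n,j_0}\ge2\delta/a_{j_0}$ thus has probability at least $\exp(-C_0\delta\sqrt d)$. By lack of memory, the conditional law of $L_n$ on this event is the unconditional law of $2\delta+L_n$. Finally $EL_n=1$ and $EL_n^2\le2$, so the Paley–Zygmund inequality gives $P(L_n\ge1-\delta)\ge\delta^2/2$. □

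**Proof of Theorem 5:** We drop the index $\nu$, and write $k_n$ for the value of $k$ at sample size $n$. Since $\eta\to0$, we have $\ell/\sqrt n\to0$ uniformly in $n\in T$. In particular $\min T\to\infty$, and $k_n/n\to p$ uniformly. Define the windows

$$J_n=[U_{n,k_n},\,U_{n,k_n+\ell}],\qquad n\in T.$$

We first show that most windows meet no other. For $m<n$ in $T$, let

$$H=\#\{i\le m:U_i\le U_{n,k_n}\}.$$

If $J_m$ meets $J_n$, then $U_{m,k_m}\le U_{n,k_n+\ell}$ and $U_{n,k_n}\le U_{m,k_m+\ell}$. These inequalities imply $|H-k_m|\le\ell$. The variable $H$ is hypergeometric, with

$$\mathrm{Var}\,H=\frac{m(n-m)k_n(n-k_n)}{n^2(n-1)}\ge c\min(m,n-m).$$

A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Therefore $|Ee^{itH}|\le\exp\{-2\sin^2(t/2)\,\mathrm{Var}\,H\}$, and Fourier inversion gives $\max_jP(H=j)\le C(\mathrm{Var}\,H)^{-1/2}$. It follows that each window meets some other window with probability at most $C\eta$.

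Fix $0<\delta<1$. Call $n\in T$ *good* if $J_n$ meets no other window and its length satisfies $1-\delta\le n|J_n|/\ell\le1+\delta$. The length is beta distributed with parameters $\ell$ and $n+1-\ell$. By Chebyshev's inequality, each $n$ fails to be good with probability at most $C\eta+C/(\delta^2\ell)$, which tends to zero. By Markov's inequality, at least $M/2$ sample sizes are good with probability tending to one.

The endpoints of all the windows divide $(0,1)$ into cells. Let $\mathcal F$ be generated by the following information: which observation forms each endpoint, the values of these observations, and the cell containing each other $U_i$, $i\le\max T$. Moving those other observations within their cells does not alter the rank of any endpoint in any sample containing it. It therefore leaves this information unchanged. Hence, given $\mathcal F$, the other observations are independent and uniform on their cells.

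The set of good sample sizes is $\mathcal F$-measurable. For good $n$, the interior of $J_n$ is a single cell, containing exactly $\ell-1$ of $U_1,\dots,U_n$. Different good $n$ have different cells. Divide the $\ell$ spacings of the $n$th sample in $J_n$ by $|J_n|$. Given $\mathcal F$, the resulting vectors are independent over good $n$, and each is uniform on the simplex.

Since $d_n\le\ell$, (3.6) lets us write

$$\frac n{\Gamma_n}Y_n=\frac{n|J_n|}\ell\,Z_n,$$

where $Z_n$ is a function of these normalized spacings. Given $\mathcal F$, the $Z_n$ for good $n$ are independent. Each has the unconditional law of $Y_n/\bar\xi_n$, where $\bar\xi_n$ is the mean of $\xi_{n,k_n},\dots,\xi_{n,k_n+\ell-1}$. By Lemma 1, each falls in $[a/(1+\delta),\,b/(1-\delta)]$ with conditional probability at least

$$\pi=\min_{n\in T}P(a\le Y_n\le b)-2e^{-\delta^2\ell/6}.$$

The assumptions give $M\pi\to\infty$, so $(1-\pi)^{M/2}\to0$. Thus, with probability tending to one, some $n\in T_\nu$ satisfies

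$$a\,\frac{1-\delta}{1+\delta}\le\frac n{\Gamma_n}Y_n\le b\,\frac{1+\delta}{1-\delta}.$$

Events whose probabilities tend to one occur infinitely often a.s. Since $\Gamma_n/n\to1$ a.s., the result follows on letting $\delta\downarrow0$ through a sequence. □

For Theorem 2 we approximate $Y_n$ by a function of finitely many block means. Let $\Phi$ be the standard normal distribution function. For $g\in\mathcal S$, put

$$S(g)=\int_{\mathbb R}g(x)\,e(\Phi(x))\,dx\in L^2(0,1).$$

With $G(z)=\int_0^zg$, we have $S(g)(t)=G(\Phi^{-1}(t))-EG(Z)$. Hence $\|S(g)\|^2=v(g)$ and $S(1)=\Phi^{-1}$.

For an integer $m\ge1$, let $C_a=[a/m,(a+1)/m)$ for the integers $-m^2\le a<m^2$. For a positive vector $y=(y_a)$, let $g_y$ equal $y_a$ on $C_a$ and $1$ outside these intervals. Then $I(g_y)=m^{-1}\sum_a\psi(y_a)$.

**Lemma 2:** *Suppose that $d\to\infty$ and $d^2/n\to0$. For $0<\delta<1$ and $K>0$, there is $m_0$ such that the following holds for each fixed $m\ge m_0$. Let $b=b_n$ be integers with $b\sim h/m$. Let $y_n=(y_{n,a})$, where $y_{n,a}$ is the mean of the $\xi_{n,j}$ over*

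$$B_a=\{j:\ \lfloor\mu\rfloor+ab\le j<\lfloor\mu\rfloor+(a+1)b\},\qquad-m^2\le a<m^2.$$

*Then, for all large $n$,*

$$P\big(\,\big|Y_n-\|S(g_{y_n})\|\big|>\delta\big)\le2e^{-Kh}.$$

**Proof:** Put $z_j=(j-\mu)/h$. By (3.7) and the central limit theorem, $\max_j|W_j-\Phi(z_j)|\to0$. The function $h^{-1}\sum_je_j$ is the quantile function of $(R-\mu)/h$, so it converges pointwise to $S(1)$. Both functions have norm $1$, so the convergence also holds in $L^2(0,1)$.

Define $\phi_j=e_j-(h/b)\int_{C_a}e(\Phi(x))\,dx$ for $j\in B_a$, and $\phi_j=e_j$ for $j$ outside all the blocks. Then

$$\frac1h\sum_j\xi_{n,j}e_j-S(g_{y_n})=\Big\{\frac1h\sum_je_j-S(1)\Big\}+\frac1h\sum_j(\xi_{n,j}-1)\phi_j.$$

The term in braces tends to zero.

Let $\pi_a=P(Z\in C_a)$, so that $\pi_a\le1/m$ and $\sum\pi_a\le1$. By (3.5), $\|\phi_j\|^2\le\pi_a+o(1)$ uniformly in $j\in B_a$. Outside the blocks, $|z_j|\ge m/2$ for large $n$, and Chebyshev's inequality gives $\|\phi_j\|^2=W_j(1-W_j)\le z_j^{-2}$. Hence, for large $n$,

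$$\max_j\|\phi_j\|\le Cm^{-1/2},\qquad\sum_j\|\phi_j\|^2\le Ch/m,$$

where $C$ does not depend on $m$. Apply Lemma 1 with $x=\delta h/2$, and take $m_0$ large. □

**Proof of Theorem 2:** Put $\mathcal Y=\{\|S(g)\|:g\in\mathcal S,\ I(g)<A\}$. This is an interval, because $I$ is convex and $\|S(g)\|$ is continuous along line segments. Since $r/n\to1$, Theorem 3(i) applies. We must therefore show that the set of limit points of $Y_n$ is a.s. the closure of $\mathcal Y$ in $[0,\infty]$. By (2.4),

$$h/\log n\to1/(2A).\tag{3.8}$$

*Step 1: the endpoints.* Let $A<\infty$ and $I(g)<A$. Since $g\le2+2\psi(g)$ and $\|e(w)\|\le1/2$,

$$\|S(g)\|\le A+2\int\{\Phi(1-\Phi)\}^{1/2}<\infty.$$

Since $-\log g\le1+\psi(g)$, Jensen's inequality gives

$$\|S(g)\|\ge\langle S(g),S(1)\rangle=Eg(Z)\ge\Phi'(1)\int_0^1g\ge\Phi'(1)e^{-1-A}.$$

Lowering or raising the constant function $1$ slightly on $[0,1)$ shows that $v_-(A)<1<v_+(A)$.

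If $A=\infty$, take $g$ equal to any positive constant on $[-L,L)$ and let $L\to\infty$. This shows that $\mathcal Y=(0,\infty)$.

*Step 2: every point of $\mathcal Y$ is a limit point.* Let $z=\|S(g)\|$ with $I(g)<A$, and let $0<\delta<\min(1,z/2)$. We claim that, for some $\gamma\in(0,1/4)$ and all large $n$,

$$P(|Y_n-z|\le2\delta)\ge n^{-1/2+2\gamma}.\tag{3.9}$$

Suppose first that $d\to\infty$. Apply Lemma 2 with $K>I(g)$ and $b=\lfloor h/m\rfloor$. Choose $m\ge m_0$ so that $g=g_y$ almost everywhere for some $y$. The coordinates of $y_n$ are independent means of $b$ exponentials. By Cramér's theorem, whose rate function here is $\psi$, the vector $y_n$ falls in any fixed neighborhood of $y$ with probability at least $\exp\{-h(I(g)+o(1))\}$. Hence

$$P(|Y_n-z|\le2\delta)\ge\exp\{-h(I(g)+o(1))\}.$$

By (3.8), this proves (3.9) when $\rho>0$.

When $\rho=0$, the same bound is $n^{-o(1)}$ along any subsequence with $d\to\infty$. Along a subsequence with $d$ bounded, the probability in (3.9) is bounded away from zero. Indeed, by (3.6) and monotonicity, it is enough that each of the $d$ relevant exponentials lie within $\delta$ of $z$. Every subsequence has a further subsequence of one of these two kinds, so (3.9) holds with $\gamma=1/8$.

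Now take $N=2^\nu$ and

$$M_\nu=\lfloor N^{1/2-\gamma}\rfloor,\qquad\ell_\nu=\lfloor(\log N)^3\rfloor,\qquad T_\nu=\{N+i\lfloor N/M_\nu\rfloor:1\le i\le M_\nu\}.$$

Then

$$\eta_\nu\le C\ell_\nu\sum_{i\le M_\nu}(iN/M_\nu)^{-1/2}\le C\ell_\nu M_\nu N^{-1/2}\to0.$$

By (3.9) and Theorem 5, $Y_n$ a.s. has a limit point within $2\delta$ of $z$. Let $z$ range over a countable dense subset of $\mathcal Y$, and let $\delta\downarrow0$ through a sequence. The limit set is closed, so it a.s. contains the closure of $\mathcal Y$. This completes the proof when $\rho=0$.

*Step 3: there are no other limit points.* Let $\rho>0$ and fix $0<\delta<1$. Take $m$ as in Lemma 2 with $K=6A$. Put $N_\nu=\lfloor\exp\sqrt\nu\rfloor$. Then $N_{\nu+1}/N_\nu\to1$, and $\sum N_\nu^{-\varepsilon}<\infty$ for every $\varepsilon>0$.

Write $N=N_\nu$ and $N'=N_{\nu+1}$. For all $N\le n<N'$, use the same block length $b=\lfloor(\log N)/(2Am)\rfloor$, and put $\ell=2m^2b$. By (3.8), $b\sim h/m$ and $\sum_ne^{-Kh}<\infty$. So Lemma 2 gives, almost surely,

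$$\big|Y_n-\|S(g_{y_n})\|\big|\le\delta\quad\text{for all large }n.\tag{3.10}$$

For $N\le t<N'$, call the points $U_{t,i},\dots,U_{t,i+\ell}$ the *run* $(t,i)$. Let $y(t,i)$ be the vector of the $2m^2$ successive block means of $\xi_{t,i},\dots,\xi_{t,i+\ell-1}$. Call the run *exceptional* if $I(g_{y(t,i)})\ge(1+\delta)A$.

If $\bar\xi$ is a mean of $b$ standard exponentials, the two Chernoff bounds give $P(b\psi(\bar\xi)\ge x)\le2e^{-x}$. Thus $E\exp\{\lambda b\psi(\bar\xi)\}$ is bounded in $b$ for each $0<\lambda<1$. In an exceptional run,

$$\sum_ab\psi(y_a(t,i))\ge(1+\delta)Amb\sim\tfrac12(1+\delta)\log N.$$

The summands are independent and their number is fixed. Markov's inequality, with $\lambda$ close to $1$, shows that for large $N$ a given run is exceptional with probability at most $N^{-1/2-\delta/4}$.

Consider only those runs for which

$$|i/t-p|\le3N^{-1/2}\log N,\quad\text{and either }t=N\text{ or }U_t\text{ belongs to the run}.\tag{3.11}$$

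The rank of $U_t$ among $U_1,\dots,U_t$ is uniform and independent of the $\xi_{t,j}$. Hence the expected number of exceptional runs satisfying (3.11) is at most

$$CN^{1/2}(\log N)\Big\{1+(N'-N)\frac{\ell+1}N\Big\}N^{-1/2-\delta/4}=O(N^{-\delta/8}).$$

This is summable in $\nu$. Almost surely, therefore, no such run exists for large $\nu$.

Now let $N\le n<N'$ and $i_n=\lfloor\mu\rfloor-m^2b$, so that $y_n=y(n,i_n)$ and $|i_n-pn|=O(\log^2n)$. Let $t$ be the first time, not earlier than $N$, by which all points of the run $(n,i_n)$ have been observed. These points are consecutive in the $t$th sample as well, so they form a run $(t,i)$. If $t>N$, this run contains $U_t$.

Since $U_{t,i}=U_{n,i_n}$, applying (3.3) at times $t$ and $n$ shows that $(t,i)$ satisfies (3.11), a.s. for all large $n$. It is therefore not exceptional. In particular, the coordinates of $y(t,i)$ are bounded by a constant. Also $y_n=(\Gamma_n/\Gamma_t)\,y(t,i)$, and $\Gamma_n/\Gamma_t\to1$ a.s. Together with (3.10), this shows that a.s., for all large $n$,

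$$\big|Y_n-\|S(g)\|\big|\le2\delta\quad\text{for some }g\in\mathcal S\text{ with }I(g)<(1+\delta)A.$$

Put $\tilde g=(g+\delta)/(1+\delta)$. By convexity, $I(\tilde g)<A$. Since $S(g)=(1+\delta)S(\tilde g)-\delta S(1)$, the distance from $Y_n$ to $\mathcal Y$ is eventually at most $\delta\{3+v_+(A)^{1/2}\}$. Letting $\delta\downarrow0$ through a sequence completes the proof. □
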